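# Learning Context-Aware Probabilistic Maximum Coverage Bandits with Polylogarithmic Regret: A Layered Pessimistic Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the context-aware probabilistic maximum coverage (C-PMC) bandit, an agent repeatedly selects at most $K$ candidates from $\mathcal U$ to cover targets in $\mathcal V$. Edge probabilities and target weights are unknown linear functions of $d$-dimensional features. Liu et al. (INFOCOM 2024) bound the approximate regret by $\tilde O(d\sqrt{|\mathcal V|T})$, where the best ratio available in polynomial time is $1-1/e$. We give a polynomial-time algorithm whose regret at exactly this ratio is $\tilde O(d|\mathcal V|+d\kappa)$. Here $\kappa=\min\{d,\log_2|\mathcal U|\}$ for oblivious contexts and $\kappa=d$ for adaptive ones. The bound needs no gap assumption, and it depends on $T$ and $K$ only through logarithms. The algorithm combines a chain of pessimistic estimators, whose errors on the optimal action are cancelled by exploration bonuses, with a linear program that keeps the ratio $1-1/e$ on inaccurate inputs. With any $\alpha$-approximation algorithm in place of the linear program, the $\alpha$-regret is $\tilde O(\sqrt{d\kappa|\mathcal V|T}+d|\mathcal V|)$. For oblivious contexts, we prove lower bounds that match up to logarithmic factors at every ratio between $1-1/e$ and $1$.**

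## I. Introduction

Many network planning tasks are instances of probabilistic maximum coverage (PMC). An instance is a bipartite graph $\mathcal G=(\mathcal U,\mathcal V,\mathcal E)$. A selected candidate $u\in\mathcal U$ covers a target $v\in\mathcal V$ with a probability attached to the edge $(u,v)$, and each covered target pays its weight. The operator wants the $K$ candidates with the largest expected payoff. In a content delivery network, for example, candidates are servers and targets are users. An edge probability describes timely delivery, and a weight is the chance that the user consumes the content.

These parameters are seldom known, which leads to PMC bandits [2], [3]. To handle large and changing networks, Liu et al. [1] introduced the C-PMC model, in which all parameters are linear in time-varying features. Their main theorem states that the VAC²UCB algorithm has $\alpha$-approximate regret $\tilde O(d\sqrt{|\mathcal V|T})$. The ratio they obtain from submodular maximization is $\alpha=1-1/e$, and any larger constant is NP-hard to achieve [4].

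This theorem leaves three questions open. First, is growth like $\sqrt T$ necessary at the ratio $1-1/e$? Second, can the gap of $\sqrt d$ to the lower bound quoted in [1] be closed when only approximate optimization is available? Third, the proof in [1] contains an additive term of order $d^2|\mathcal V|\sqrt{K/p_{\min}}\log^2T$, where $p_{\min}$ is the smallest positive observation probability. How much of this term is necessary?

### A. Our Contributions

**(1) Oracle Design:** We give a linear programming oracle that achieves the ratio $1-1/e$ for the true parameters even if each parameter $\mu$ is underestimated by up to $\mu(1-\mu)/11$. This tolerance does not shrink with $K$.

**(2) Algorithm Design:** We propose a variance-adaptive layered lower confidence bound algorithm (VAL-LCB). Each layer acts on the estimates of lower layers and on its own exploration bonus. Under oblivious contexts, its choices are independent of the outcomes that it records, which removes the factor $\sqrt d$ from the confidence width. The algorithm eliminates no actions and makes at most one oracle call per round.

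**(3) Theoretical Analysis:** We prove that the $(1-1/e)$-regret is $\tilde O(d|\mathcal V|+d\kappa)$. Up to logarithms, this whole bound is smaller than the additive term of [1]. With an arbitrary approximation algorithm we obtain $\tilde O(\sqrt{d\kappa|\mathcal V|T}+d|\mathcal V|)$ for every horizon.

**(4) Lower Bounds:** For oblivious contexts, we show that the dependence on $d$, $|\mathcal U|$, $|\mathcal V|$, $T$ and the ratio is optimal up to logarithmic factors.

### B. Related Works

PMC bandits were studied by Chen et al. [2], and variance-adaptive methods later reduced the dependence on $K$ [3], [5]. The closest contextual results are [1] and the framework of [6], which has a logistic counterpart [7]. Their regret bounds all grow like $d\sqrt T$. So does the bound of Takemura et al. [8] for additive rewards. From this literature we take sensitivity bounds weighted by observation probabilities [9], their conversion into sums over observed arms [6], and a separate count of highly uncertain rounds [8]. Regression with optimistic variances goes back to Lattimore et al. [10].

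Splitting the data into layers to obtain independence is due to Auer [11]. It gives $\sqrt{dT}$ rates for finitely many actions [12], [13], and layers are also used in variance-adaptive methods [14]. These algorithms eliminate actions from an explicit list, which an approximation oracle does not provide. We instead use a bonus to move the comparator's uncertainty onto the played action. A transfer of this kind appears in the exponential-time algorithm of Jin [15], who also shows that adaptive contexts rule out $\sqrt{dT}$ regret in linear bandits with $d$ actions.

Regret can be small when the benchmark ratio is strictly below the ratio an algorithm guarantees. Quinn and Aggarwal [16] use this principle for non-contextual submodular bandits. They obtain a horizon-independent $(1-1/e)$-regret of order $(|\mathcal U|-K)K^3$ against a fixed action, for rewards in $[0,1]$. Our Theorem 2 uses the same principle. Theorem 1 does not use the slack of order $1/K$ in the greedy ratio.

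Our oracle builds on linear programming with pipage rounding [17]–[19], and on the idea of optimizing an auxiliary objective [20]. Its new feature is an objective chosen to tolerate estimation error.

## II. System Model

We write $[n]=\{1,\dots,n\}$, $z_+=\max\{z,0\}$ and $\|\boldsymbol x\|_{\boldsymbol M}=\sqrt{\boldsymbol x^\top\boldsymbol M\boldsymbol x}$. The map $\mathrm{clip}$ is projection onto $[0,1]$.

We use the C-PMC model of [1], with $|\mathcal U|\ge2$. The base arms are $[m]=\mathcal E\cup\mathcal V$, and the actions are $\mathcal S=\{S\subseteq\mathcal U:|S|\le K\}$. For $\boldsymbol\mu\in[0,1]^m$, with $\mu_{(u,v)}=0$ on non-edges, define

$$p_{(u,v)}^{\boldsymbol\mu,S}=\mathbb I\{u\in S\},\qquad p_v^{\boldsymbol\mu,S}=1-\prod_{u\in S}(1-\mu_{(u,v)}),\qquad r(S;\boldsymbol\mu)=\sum_{v\in\mathcal V}\mu_v\,p_v^{\boldsymbol\mu,S}.$$

The environment fixes an unknown $\boldsymbol\theta^*\in\mathbb R^d$ with $\|\boldsymbol\theta^*\|_2\le1$. In round $t\in[T]$ it reveals features with $\|\boldsymbol\phi_t(i)\|_2\le1$ and $\mu_{t,i}=\langle\boldsymbol\theta^*,\boldsymbol\phi_t(i)\rangle\in[0,1]$. The agent selects $S_t$, and outcomes $X_{t,i}\sim\mathrm{Bernoulli}(\mu_{t,i})$ are drawn independently. A target $v$ is covered if $X_{t,(u,v)}=1$ for some $u\in S_t$, in which case it pays $X_{t,v}$. The expected reward is $r(S_t;\boldsymbol\mu_t)$.

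The agent observes the outcomes in the set $\tau_t$, which consists of the edges leaving $S_t$ and the covered targets. We also allow the variant in which the target weights are known and only the edges are observed. These are the probabilistic and semi-bandit feedback models analyzed in [1].

Contexts are *adaptive* if the features may depend on the past. They are *oblivious* if the whole feature sequence is fixed, or drawn at random, before play. We set

$$\kappa=\begin{cases}\min\{d,\log_2|\mathcal U|\}&\text{for oblivious contexts,}\\ d&\text{for adaptive contexts.}\end{cases}$$

The horizon is known. Let $N=(K+1)|\mathcal V|T$, which bounds the number of observations, and let $\Lambda=\ln N$. In our results, $\tilde O$ hides only powers of $\Lambda$.

Let $\mathcal H_t$ contain everything before round $t$, together with $\boldsymbol\phi_t$. Let $S_t^*$ maximize $r(\cdot;\boldsymbol\mu_t)$, and put

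$$\ell_t^\alpha=\alpha\, r(S_t^*;\boldsymbol\mu_t)-\mathbb E[r(S_t;\boldsymbol\mu_t)\mid\mathcal H_t].$$

The $\alpha$-approximate regret of [1] is $\mathrm{Reg}_\alpha(T)=\mathbb E\sum_t\ell_t^\alpha$. We bound the larger quantity

$$\mathrm{Reg}^+_\alpha(T)=\mathbb E\sum_{t=1}^T(\ell_t^\alpha)_+ ,$$

so a round that exceeds the benchmark earns no credit toward other rounds.

## III. Algorithm Design

We first specify what we need from the offline oracle. For $\epsilon\in(0,1/2]$, let

$$g_\epsilon(z)=z-\epsilon z(1-z).$$

This is an increasing bijection of $[0,1]$ with slope at least $1/2$, and $(1-\epsilon)z\le g_\epsilon(z)\le z$.

A *coverage bonus* is a function

$$B(S)=\sum_{v\in\mathcal V'}a_v\Big(1-\prod_{u\in S}(1-a_{(u,v)})\Big),$$

given by extra targets $\mathcal V'$ with weights $a_v\ge0$ and probabilities $a_{(u,v)}\in[0,1]$.

**Definition 1.** *An oracle is $(\alpha,\epsilon)$-robust if, given $\boldsymbol a\in[0,1]^m$ and a coverage bonus $B$, it returns a random $S\in\mathcal S$ such that*

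$$\mathbb E[r(S;\boldsymbol\nu)+B(S)]\ge\alpha\max_{S'\in\mathcal S}\,[r(S';\boldsymbol\nu)+B(S')]$$

*for every $\boldsymbol\nu\in[0,1]^m$ with $g_\epsilon(\nu_i)\le a_i\le\nu_i$ for all $i$.*

Algorithm 1 is such an oracle. It replaces the function $\min\{A,1\}$ of the usual coverage relaxation by

$$\psi(A)=\min\{0.7A,\ 0.1+0.5A,\ 0.6\}.$$

---

**Algorithm 1** Robust linear programming oracle

1. **Input:** vector $\boldsymbol a$ and a coverage bonus with targets $\mathcal V'$.
2. Let $A_v(\boldsymbol x)=\sum_u a_{(u,v)}x_u$. Find $\boldsymbol x$ maximizing $\sum_{v\in\mathcal V\cup\mathcal V'}a_v\psi(A_v(\boldsymbol x))$ over $P=\{\boldsymbol x\in[0,1]^{\mathcal U}:\sum_ux_u\le K\}$.
3. While two coordinates $u,u'$ are fractional, take the maximal segment of $[0,1]^{\mathcal U}$ through $\boldsymbol x$ in direction $\boldsymbol e_u-\boldsymbol e_{u'}$. Move to a random endpoint, preserving the mean.
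4. If one coordinate is still fractional, round it at random, preserving the mean.
5. Return $S=\{u:x_u=1\}$.

---

The learning algorithm has $L=\lceil\log_2(N+1)\rceil$ layers. Layer $j$ estimates the arms in $I_j$, where $I_j=\mathcal E$ for odd $j$ and $I_j=\mathcal V$ for even $j$. Two dummy layers $j=-1,0$ always report the lower bound $\underline\mu_i^j=0$ and the width $w_i^j=1$.

Let $\pi_j=2^{j-1}/(2^L-1)$ for $-1\le j\le L$, so that $(\pi_1,\dots,\pi_L)$ is a distribution. Set $\lambda=20000$ and

$$\gamma^2=\begin{cases}\min\{3d\ln(17N),\ \ln(mN^3)\}&\text{for oblivious contexts,}\\ 3d\ln(17N)&\text{for adaptive contexts.}\end{cases}$$

Since $m\le(|\mathcal U|+1)|\mathcal V|$, we have $1\le\gamma^2=O(\kappa\Lambda)$. We omit the round index from quantities that are recomputed in each round.

---

**Algorithm 2** VAL-LCB: Variance-Adaptive Layered Lower Confidence Bounds

1. **Input:** an $(\alpha,\epsilon)$-robust ORACLE.
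2. **Initialize:** $\boldsymbol G_j=\gamma^2\boldsymbol I$ and $\boldsymbol y_j=\boldsymbol0$ for $j\in[L]$.
3. **For** $t=1,\dots,T$, perform lines 4–9.
4. For $j=1,\dots,L$, set $\hat{\boldsymbol\theta}_j=\boldsymbol G_j^{-1}\boldsymbol y_j$, and for $i\in I_j$ compute

$$\begin{aligned}
\underline\mu_i^j&=\mathrm{clip}\big(\langle\boldsymbol\phi_t(i),\hat{\boldsymbol\theta}_j\rangle-5\gamma\|\boldsymbol\phi_t(i)\|_{\boldsymbol G_j^{-1}}\big),\\
w_i^j&=\min\big\{1,\ 10\gamma\|\boldsymbol\phi_t(i)\|_{\boldsymbol G_j^{-1}}+1/N\big\},\\
\bar V_i^j&=\underline\mu_i^{j-2}(1-\underline\mu_i^{j-2})+w_i^{j-2}+w_i^j,\\
b_i^j&=\min\big\{1,\ (w_i^j)^2/(\epsilon\bar V_i^j)\big\}.
\end{aligned}$$

5. For $j\in[L]$, let $\boldsymbol a^j$ equal $\underline{\boldsymbol\mu}^{j-1}$ on $I_{j-1}$ and $\underline{\boldsymbol\mu}^{j-2}$ on $I_{j-2}$. Let $B^j(S)=\sum_{i\in I_j}p_i^{\boldsymbol a^j,S}\,b_i^j$. Call layer $j$ *urgent* if $\max_{S\in\mathcal S}B^j(S)>|\mathcal V|$.
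6. Draw $J_t$ from $(\pi_1,\dots,\pi_L)$.
7. If some layer $j\le J_t$ is urgent, let $j_t$ be the lowest one and let $S_t$ maximize $B^{j_t}$. Otherwise let $j_t=J_t$ and $S_t=\mathrm{ORACLE}(\boldsymbol a^{j_t},\lambda B^{j_t})$.
8. Play $S_t$, and record only the arms in $\tilde\tau_t=\tau_t\cap I_{j_t}$.
9. For each $i\in\tilde\tau_t$, add $\boldsymbol\phi_t(i)\boldsymbol\phi_t(i)^\top/\bar V_i^{j_t}$ to $\boldsymbol G_{j_t}$ and $\boldsymbol\phi_t(i)X_{t,i}/\bar V_i^{j_t}$ to $\boldsymbol y_{j_t}$.

---

If the target weights are known, all even layers, including layer $0$, report $\underline\mu_v^j=\mu_{t,v}$ and $w_v^j=b_v^j=0$, and they record nothing.

Each $B^j$ is a coverage bonus. For odd $j$ it is additive over candidates, so it is represented by one private target per candidate. It is maximized by sorting, with ties broken by a fixed rule. For even $j$ it is represented by a second copy of each target. It is then at most $|\mathcal V|$, so even layers are never urgent.

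A round therefore takes polynomially many arithmetic operations and at most one oracle call. To give the linear program short coefficients, one may round the estimates $\underline\mu_i^j$ down and the bonuses $b_i^j$ up to multiples of $1/N$. The only effect on the analysis is an extra $1$ in Lemma 5.

The design rests on a cancellation. A pessimistic rule loses reward when its estimates are poor *on the optimal action*, which may never be played. A large error of layer $j$ on that action hurts layers $j+1$ and $j+2$. It also forces a large bonus for that action in layer $j$ or below, which strengthens the oracle's guarantee there. With geometric layer probabilities, the second effect pays for the first. What remains is the bonus of the action actually played.

Edges and targets occupy different layers because edge outcomes decide which targets are observed. Recording both in one layer would make its later choices depend on its own recorded outcomes.

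## IV. Theoretical Analysis

### A. Main Result

**Theorem 1.** *VAL-LCB with Algorithm 1 and $\epsilon=1/11$ runs in polynomial time. On every C-PMC instance,*

$$\mathrm{Reg}_{1-1/e}(T)\le\mathrm{Reg}^+_{1-1/e}(T)=O\big(d|\mathcal V|\Lambda^2+d\kappa\Lambda^3\big).$$

**Theorem 2.** *Take any $\alpha$-approximation algorithm for PMC as the oracle, and let $0<\alpha'\le\alpha$. For a suitable $\epsilon$, VAL-LCB satisfies*

$$\mathrm{Reg}^+_{\alpha'}(T)=\tilde O\Big(d|\mathcal V|+\min\Big\{\sqrt{d\kappa|\mathcal V|T},\ \frac{d\kappa}{1-\alpha'/\alpha}\Big\}\Big).$$

**Theorem 3.** *Let $|\mathcal U|\ge d\ge3$, $T\ge\max\{d,\,2d^2/|\mathcal V|\}$ and $\alpha\in[1-1/e,1]$. For every algorithm there is an instance with $K=1$ and oblivious contexts on which*

$$\mathrm{Reg}_\alpha(T)=\Omega\Big(d|\mathcal V|+\min\Big\{\sqrt{d\kappa|\mathcal V|T},\ \frac{d\kappa}{1-\alpha}\Big\}\Big).$$

*This holds even if the target weights are known.*

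A fraction with denominator zero is read as $+\infty$.

**Discussions.** Theorem 1 replaces the $\sqrt T$ growth in [1, Theorem 1] by polylogarithmic growth at the ratio $1-1/e$. It allows adaptive contexts and does not involve $p_{\min}$. Since $\kappa\le d$, it also gives the bound $\tilde O(d|\mathcal V|+d^2)$, which is independent of $|\mathcal E|$. For oblivious contexts and $\log|\mathcal U|=O(\Lambda)$, the regret is $\tilde O(d|\mathcal V|)$, the cost of losing $\tilde O(d)$ rounds.

Theorem 2 with $\alpha'=\alpha$ improves the leading term of [1] by a factor $\sqrt{d/\kappa}$, up to logarithms. It runs the approximation algorithm on a graph with extra targets, so it needs an algorithm for general PMC instances, such as greedy or exhaustive search. Greedy has ratio $1-1/e+\Theta(1/K)$, and hence gives $(1-1/e)$-regret $\tilde O(d|\mathcal V|+Kd\kappa)$. Algorithm 1 removes this factor $K$.

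With exhaustive search, Theorem 2 matches Theorem 3 at every ratio in $[1-1/e,1]$. At $1-1/e$, Theorem 1 attains this rate in polynomial time. At ratio $1$, growth like $\sqrt T$ is unavoidable.

### B. Regret Analysis

Call layer $j$ *valid* in round $t$ if

$$\underline\mu_i^j\le\mu_{t,i}\le\underline\mu_i^j+w_i^j\quad\text{for all }i\in I_j.$$

A round is valid if all layers are valid in it. The dummy layers are always valid.

Write $\sigma_i^2=\mu_{t,i}(1-\mu_{t,i})$. The map $z\mapsto z(1-z)$ is 1-Lipschitz on $[0,1]$, so validity of layer $j-2$ implies

$$\sigma_i^2\le\bar V_i^j\le\sigma_i^2+2w_i^{j-2}+w_i^j.\tag{1}$$

**Lemma 1** (Concentration of the layered estimators)**.** *With probability at least $1-1/N$, all rounds are valid.*

*Proof.* See Appendix VII-A. ∎

The oracle absorbs an error of $\epsilon\sigma_i^2$, so only the excess width

$$\delta_i^j=(w_i^j-\epsilon\sigma_i^2)_+$$

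matters. On average over the layers, the bonuses dominate it.

**Lemma 2** (Arm-level excess width)**.** *In a valid round, for every arm $i$ and every $0\le n\le L$,*

$$\sum_{-1\le j\le n:\ i\in I_j}\pi_j\delta_i^j\le\frac1N+20\sum_{1\le j\le n:\ i\in I_j}\pi_jb_i^j.$$

*Proof.* See Appendix VII-B. ∎

The next lemma collects standard properties of coverage.

**Lemma 3** (Sensitivity)**.** *Let $\boldsymbol\nu\le\boldsymbol\mu$ in $[0,1]^m$, $S\in\mathcal S$, $v\in\mathcal V$ and $c\in[0,1]$. Then*

*(a) $0\le p_v^{\boldsymbol\mu,S}-p_v^{\boldsymbol\nu,S}\le\sum_{u\in S}(\mu_{(u,v)}-\nu_{(u,v)})$;*

*(b) $0\le r(S;\boldsymbol\mu)-r(S;\boldsymbol\nu)\le\sum_{i\in[m]}p_i^{\boldsymbol\mu,S}(\mu_i-\nu_i)$;*

*(c) $p_v^{c\boldsymbol\mu,S}\ge c\,p_v^{\boldsymbol\mu,S}$.*

*Proof.* See Appendix VII-C. ∎

**Lemma 4** (Robust oracles)**.** *(a) Algorithm 1 is $(1-1/e,\,1/11)$-robust. (b) Any $\alpha$-approximation algorithm for PMC is $((1-\epsilon)^2\alpha,\,\epsilon)$-robust for every $\epsilon\in(0,1/2]$.*

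*Proof.* See Appendix VII-D. ∎

Finally, we bound the bonuses of the recorded arms. Let $\Gamma_t=\min\{|\mathcal V|,\sum_{i\in\tilde\tau_t}b_i^{j_t}\}$.

**Lemma 5** (Capped potential)**.** *On every sample path,*

$$\sum_{t=1}^T\Gamma_t\le6dL\Lambda\big(|\mathcal V|+200\gamma^2/\epsilon\big)+2/\epsilon.$$

*Proof.* See Appendix VII-E. ∎

*Proof of Theorems 1 and 2.* We show that every $(\alpha,\epsilon)$-robust oracle gives

$$\mathrm{Reg}^+_\alpha(T)=O\big(d|\mathcal V|\Lambda^2+d\kappa\Lambda^3/\epsilon\big).\tag{2}$$

Condition on $\mathcal H_t$, which determines whether round $t$ is valid, and suppose that it is. Write $\boldsymbol\mu=\boldsymbol\mu_t$ and $S^*=S_t^*$. Let $n\in\{0,\dots,L\}$ be the largest index such that none of the layers $1,\dots,n$ is urgent. Define the error of layer $j$ on the optimal action by

$$D^j=\sum_{i\in I_j}p_i^{\boldsymbol\mu,S^*}\delta_i^j.$$

*Step 1: a single layer.* For $1\le j\le n$, let $\nu_i^j=\min\{\mu_i,\,g_\epsilon^{-1}(a_i^j)\}$. Validity gives $g_\epsilon(\nu_i^j)\le a_i^j\le\nu_i^j\le\mu_i$. Let $k\in\{j-1,j-2\}$ be the layer that supplies $a_i^j$. Since $g_\epsilon$ has slope at least $1/2$,

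$$\mu_i-\nu_i^j\le2\big(g_\epsilon(\mu_i)-a_i^j\big)_+\le2\delta_i^k.\tag{3}$$

Let $S^j$ be the output of $\mathrm{ORACLE}(\boldsymbol a^j,\lambda B^j)$. Monotonicity and Definition 1 give

$$\mathbb E[r(S^j;\boldsymbol\mu)+\lambda B^j(S^j)]\ge\alpha\big[r(S^*;\boldsymbol\nu^j)+\lambda B^j(S^*)\big].$$

By Lemma 3(b) and (3), it follows that

$$\alpha r(S^*;\boldsymbol\mu)-\mathbb E\,r(S^j;\boldsymbol\mu)\le\lambda\,\mathbb EB^j(S^j)+\alpha\big[2D^{j-1}+2D^{j-2}-\lambda B^j(S^*)\big].\tag{4}$$

*Step 2: cancellation across layers.* Let $D_{\rm o}$ and $D_{\rm e}$ be the sums of $\pi_jD^j$ over the odd and the even $j\in\{-1,\dots,n\}$. Let $B_{\rm o}$ and $B_{\rm e}$ be the sums of $\pi_jB^j(S^*)$ over the odd and the even $j\in[n]$. Summing Lemma 2 over the edges leaving $S^*$ gives

$$D_{\rm o}\le K|\mathcal V|/N+20B_{\rm o}.$$

For even $j\in[n]$, Lemma 3(a), Lemma 3(c), inequality (3) and $\boldsymbol a^j\ge\boldsymbol\nu^j/2$ give

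$$p_v^{\boldsymbol\mu,S^*}\le2p_v^{\boldsymbol a^j,S^*}+2\sum_{u\in S^*:\,(u,v)\in\mathcal E}\delta^{j-1}_{(u,v)}.$$

Since $b_v^j\le1$, this implies $\sum_vp_v^{\boldsymbol\mu,S^*}b_v^j\le2B^j(S^*)+2D^{j-1}$. Now sum Lemma 2 over the targets with weights $p_v^{\boldsymbol\mu,S^*}$, and use $\pi_j=2\pi_{j-1}$:

$$D_{\rm e}\le|\mathcal V|/N+40B_{\rm e}+80D_{\rm o}.$$

Hence $D_{\rm o}+D_{\rm e}\le81/T+1620(B_{\rm o}+B_{\rm e})$, and so

$$\sum_{j=1}^n\pi_j(2D^{j-1}+2D^{j-2})\le12(D_{\rm o}+D_{\rm e})\le\frac{972}T+\lambda\sum_{j=1}^n\pi_jB^j(S^*).\tag{5}$$

*Step 3: summation over rounds.* If $J_t=j\le n$, the algorithm plays $S^j$, and $B^j(S^j)\le|\mathcal V|$. If $J_t>n$, it plays an action with $B^{j_t}(S_t)>|\mathcal V|$ and loses at most $|\mathcal V|$. Averaging over $J_t$ and applying (4) and (5), we get

$$\ell_t^\alpha\le\lambda\,\mathbb E\big[\min\{|\mathcal V|,B^{j_t}(S_t)\}\mid\mathcal H_t\big]+972/T.$$

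For odd $j_t$, the minimum equals $\Gamma_t$. For even $j_t$, the cap in $\Gamma_t$ is inactive, and

$$B^{j_t}(S_t)\le\sum_vp_v^{\boldsymbol\mu,S_t}b_v^{j_t}=\mathbb E[\Gamma_t\mid\mathcal H_t,j_t,S_t].$$

Thus $(\ell_t^\alpha)_+\le\lambda\mathbb E[\Gamma_t\mid\mathcal H_t]+972/T$ in every valid round. By Lemma 1, invalid rounds contribute at most $|\mathcal V|T/N\le1$ in expectation. Therefore

$$\mathrm{Reg}^+_\alpha(T)\le\lambda\,\mathbb E\sum_t\Gamma_t+973.$$

Lemma 5, $L=O(\Lambda)$ and $\gamma^2=O(\kappa\Lambda)$ now give (2).

Theorem 1 follows from (2) and Lemma 4(a).

For Theorem 2, use Lemma 4(b). If $\alpha'<\alpha$, the choice $\epsilon=(1-\alpha'/\alpha)/2$ has $(1-\epsilon)^2\alpha\ge\alpha'$ and gives the second term of the minimum. For the first term, note that

$$\mathrm{Reg}^+_{\alpha'}(T)\le\mathrm{Reg}^+_{(1-\epsilon)^2\alpha}(T)+2\epsilon|\mathcal V|T,$$

and take $\epsilon=\sqrt{d\kappa/(|\mathcal V|T)}$. If this value exceeds $1/2$, the trivial bound $|\mathcal V|T\le2\sqrt{d\kappa|\mathcal V|T}$ suffices. ∎

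Theorem 3 is proved in Appendix VII-F.

## V. Applications for C-PMC

We state the consequences for the two applications of [1]. They are theoretical: we have not optimized constants or run experiments.

### A. Context-Aware Mobile Crowdsensing

An organizer recruits $K$ participants from $\mathcal U$ to sense the locations in $\mathcal V$. The location weights are known, and the validity of every upload is observed. If device and mobility contexts do not react to past recruitment or outcomes, they are oblivious. Theorem 1 then gives $(1-1/e)$-regret $\tilde O(d(|\mathcal V|+\log|\mathcal U|))$. The size of the participant pool, the budget and the campaign length enter only logarithmically.

### B. Context-Aware and User-Targeted Content Delivery

A content owner selects $K$ servers. Delivery and consumption probabilities are both unknown, and consumption is observed only after a successful delivery. Network load may react to earlier decisions, so contexts may be adaptive. When there are at least as many users as features, Theorem 1 still gives regret $\tilde O(d|\mathcal V|)$, however rarely some users are reached. This matches Theorem 3 up to logarithmic factors.

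## VI. Conclusion

We have shown that C-PMC admits polylogarithmic regret in polynomial time at the ratio $1-1/e$. For oblivious contexts, in the range of Theorem 3, we have also determined the worst-case regret at every larger ratio up to logarithmic factors. The exact powers of the logarithms remain open, as does the optimal dependence on $|\mathcal U|$ under adaptive contexts.

## VII. Appendix

### A. Proof of Lemma 1

Fix a layer $j\ge1$ whose arms are unknown. Index its recorded observations by $s$, with features $\boldsymbol\phi_s$, weights $1/\bar V_s$, and centered outcomes $\eta_s\in[-1,1]$ of variance $\sigma_s^2$. At the start of a round, write $\boldsymbol G=\boldsymbol G_j$ and $\boldsymbol\zeta=\sum_s\boldsymbol\phi_s\eta_s/\bar V_s$. Then

$$\hat{\boldsymbol\theta}_j-\boldsymbol\theta^*=\boldsymbol G^{-1}(\boldsymbol\zeta-\gamma^2\boldsymbol\theta^*),\qquad\gamma^2\|\boldsymbol\theta^*\|_{\boldsymbol G^{-1}}\le\gamma.$$

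So the layer is valid in round $t$ provided that

$$|\boldsymbol\phi_t(i)^\top\boldsymbol G^{-1}\boldsymbol\zeta|\le4\gamma\|\boldsymbol\phi_t(i)\|_{\boldsymbol G^{-1}}\quad\text{for all }i\in I_j.\tag{6}$$

Call observation $s$ *admissible* for $\boldsymbol z\in\mathbb R^d$ if $\sigma_s^2\le\bar V_s$ and $|\langle\boldsymbol z,\boldsymbol\phi_s\rangle|\le\bar V_s$. Since $e^x\le1+x+x^2$ for $|x|\le1$, an admissible observation satisfies

$$\mathbb E_{\eta_s}\exp\big(\langle\boldsymbol z,\boldsymbol\phi_s\rangle\eta_s/\bar V_s-\langle\boldsymbol z,\boldsymbol\phi_s\rangle^2/\bar V_s\big)\le1.\tag{7}$$

If $\|\boldsymbol z\|_{\boldsymbol G}\le\gamma$, the second admissibility condition holds for all earlier observations. Indeed, the Gram matrix $\boldsymbol G'$ used to compute $\bar V_s$ satisfies $\gamma^2\boldsymbol I\preceq\boldsymbol G'\preceq\boldsymbol G$. Hence

$$|\langle\boldsymbol z,\boldsymbol\phi_s\rangle|\le\gamma\|\boldsymbol\phi_s\|_{\boldsymbol G'^{-1}}\le\min\{1,\,10\gamma\|\boldsymbol\phi_s\|_{\boldsymbol G'^{-1}}\}\le\bar V_s.\tag{8}$$

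**Case 1: oblivious contexts and $\gamma^2=\ln(mN^3)$.** Condition on the feature sequence. Generate in advance all the $J_t$, all the oracle's random seeds, and independent outcome vectors $\boldsymbol X_t^1,\dots,\boldsymbol X_t^L$ with mean $\boldsymbol\mu_t$. Using $\boldsymbol X_t=\boldsymbol X_t^{j_t}$ leaves the law of the process unchanged.

Let $\mathcal F_j$ be generated by the following variables, over all rounds:

- the $J_t$ and the seeds;
- the vectors $\boldsymbol X_t^k$ with $k<j$;
- the coordinates of $\boldsymbol X_t^j$ outside $I_j$.

These $\sigma$-fields increase with $j$. The outcomes $X_{t,i}^j$ with $i\in I_j$ are independent of each other and of $\mathcal F_j$.

We claim that the rounds assigned to layer $j$, the arms it records and their weights are all $\mathcal F_j$-measurable. It follows that its estimates are $\mathcal F_{j+1}$-measurable.

We prove the claim by induction on $j$, and within a layer by induction on $t$. The outer hypothesis makes all quantities of lower layers measurable. The inner hypothesis makes $\boldsymbol G_j$ measurable at the start of round $t$. Together these determine $\boldsymbol a^j$, $w^j$, $\bar V^j$, $B^j$ and the urgency of all layers up to $j$.

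The event $j_t=j$ occurs exactly when no lower layer is urgent and either $J_t=j$, or $J_t>j$ and layer $j$ is urgent. This event is therefore measurable, and so is $S_t$ on it. For odd $j$, the action determines $\tilde\tau_t$. For even $j$, the action and the edge coordinates of $\boldsymbol X_t^j$ determine $\tilde\tau_t$. This completes the induction.

Now condition on $\mathcal F_j$, on the $\mathcal F_j$-measurable event that layer $j-2$ is valid in all rounds. Fix $t$ and $i\in I_j$ with $\boldsymbol\phi_t(i)\ne\boldsymbol0$. The vector

$$\boldsymbol z=\gamma\,\boldsymbol G^{-1}\boldsymbol\phi_t(i)/\|\boldsymbol\phi_t(i)\|_{\boldsymbol G^{-1}}$$

is then deterministic, and $\|\boldsymbol z\|_{\boldsymbol G}=\gamma$. By (1) and (8), all earlier observations are admissible for $\pm\boldsymbol z$. Independence and (7) give $\mathbb E[e^{\pm\langle\boldsymbol z,\boldsymbol\zeta\rangle}\mid\mathcal F_j]\le e^{\gamma^2}$.

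Thus $|\langle\boldsymbol z,\boldsymbol\zeta\rangle|\le2\gamma^2$ except with probability $2e^{-\gamma^2}$, and this implies (6) for arm $i$. Considering the lowest layer that is ever invalid, we bound the total failure probability by $2mTLe^{-\gamma^2}$. This is at most $1/N$, because $2T\le N$ and $L\le N$.

**Case 2: arbitrary contexts and $\gamma^2=3d\ln(17N)$.** Let $\mathcal Z$ be a $1/(8N)$-net of the Euclidean unit ball with $|\mathcal Z|\le(17N)^d$. Reveal the recorded outcomes one at a time. In an even layer, reveal the edge outcomes of the round first. The identity, weight and admissibility of each observation are then known before its outcome.

For fixed $j$ and $\boldsymbol z\in\mathcal Z$, the product of the exponentials in (7) over the admissible observations is a nonnegative supermartingale. By Ville's inequality, all these products stay below $e^{\gamma^2}$, except with probability $L(17N)^de^{-\gamma^2}\le1/N$.

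On this event we induct on $t$. Suppose that all earlier rounds are valid, and consider a layer with $\boldsymbol\zeta\ne\boldsymbol0$. The vector

$$\boldsymbol z_0=\tfrac34\gamma\,\boldsymbol G^{-1}\boldsymbol\zeta/\|\boldsymbol\zeta\|_{\boldsymbol G^{-1}}$$

lies in the unit ball. Since $\bar V_s\ge1/N$, we have $\boldsymbol G\preceq(\gamma^2+N^2)\boldsymbol I$. Hence some $\boldsymbol z\in\mathcal Z$ satisfies $\|\boldsymbol z-\boldsymbol z_0\|_{\boldsymbol G}\le\gamma/4$, and therefore $\|\boldsymbol z\|_{\boldsymbol G}\le\gamma$.

By (1) and (8), all earlier observations are admissible for $\boldsymbol z$. Consequently

$$\tfrac12\gamma\|\boldsymbol\zeta\|_{\boldsymbol G^{-1}}\le\langle\boldsymbol z,\boldsymbol\zeta\rangle\le\|\boldsymbol z\|_{\boldsymbol G}^2+\gamma^2\le2\gamma^2.$$

The Cauchy–Schwarz inequality gives (6), so round $t$ is valid. ∎

### B. Proof of Lemma 2

We first show that, for $j\ge1$ and $i\in I_j$,

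$$\delta_i^j\le10b_i^j+\delta_i^{j-2}/8.$$

We may assume $\delta_i^j>0$, so that $\epsilon\sigma_i^2<w_i^j$.

If $w_i^{j-2}\ge8w_i^j$, then $\delta_i^j\le w_i^{j-2}/8-\epsilon\sigma_i^2\le\delta_i^{j-2}/8$.

Otherwise, (1) and $\epsilon\le1/2$ give $\epsilon\bar V_i^j\le\epsilon\sigma_i^2+17\epsilon w_i^j\le10w_i^j$. Hence $b_i^j\ge w_i^j/10\ge\delta_i^j/10$.

Let $\Sigma$ be the left side of the lemma. Its dummy term is at most $\pi_0$. Multiply the inequality above by $\pi_j=4\pi_{j-2}$ and sum over $j$:

$$\Sigma\le\pi_0+10\sum_{1\le j\le n:\ i\in I_j}\pi_jb_i^j+\Sigma/2.$$

The lemma follows because $2\pi_0=1/(2^L-1)\le1/N$. ∎

### C. Proof of Lemma 3

The partial derivative of $p_v^{\boldsymbol\mu,S}$ in each $\mu_{(u,v)}$ with $u\in S$ lies in $[0,1]$, which proves (a). Part (b) follows from (a) and the identity

$$r(S;\boldsymbol\mu)-r(S;\boldsymbol\nu)=\sum_v(\mu_v-\nu_v)p_v^{\boldsymbol\mu,S}+\sum_v\nu_v\big(p_v^{\boldsymbol\mu,S}-p_v^{\boldsymbol\nu,S}\big).$$

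For (c), draw the edges with means $\boldsymbol\mu$ and keep each successful edge independently with probability $c$. A covered target stays covered with probability at least $c$. ∎

### D. Proof of Lemma 4

For part (a), write $\alpha_0=1-1/e$ and $g(z)=g_{1/11}(z)=z(10+z)/11$. Regard $\psi$ as a concave function on $\mathbb R$. Its slopes are $0.7$, $0.5$ and $0$, with breakpoints at $1/2$ and $1$. We need a scalar inequality.

**Lemma 6.** *Let $p\in[0,1]$, $A\ge0$ and $\rho\in[1,1.1]$, and let $h$ be a supergradient of $\psi$ at $A$. Then*

$$\alpha_0p\le1-e^{-A}+\rho h\,(g(p)-A).$$

*Proof.* Let $F(A,H)=1-e^{-A}+H(g(p)-A)-\alpha_0p$. We must show that $F(A,\rho h)\ge0$.

First let $0\le A\le1/2$ and $0.7\le H\le0.77$. We have $Hg(p)\ge\frac7{11}p\ge\alpha_0p$. Concavity gives $1-e^{-A}\ge2(1-e^{-1/2})A\ge0.78A$. Hence $F(A,H)\ge0$.

Next let $0\le H\le0.55$. Since $1-g(p)=(1-p)(1+p/11)$, we have $H(1-g(p))\le0.6(1-p)\le\alpha_0(1-p)$. Therefore

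$$F(A,H)\ge e^{-1}-e^{-A}+H(1-A).$$

The right side is zero at $A=1$, and it is nonnegative when $A>1$ and $H=0$. For $1/2\le A\le1$, convexity gives

$$e^{-A}-e^{-1}\le2(e^{-1/2}-e^{-1})(1-A)\le0.48(1-A).$$

So the right side is also nonnegative on this interval when $H\ge0.5$.

These cases cover every pair $(A,\rho h)$ with $A\ne1/2$. At $A=1/2$ we have $\rho h\in[0.5,0.77]$. Both endpoints have been checked, and $F$ is affine in $H$. ∎

*Proof of Lemma 4(a).* Fix $S'\in\mathcal S$ and a vector $\boldsymbol\nu$ allowed by Definition 1. Extend $\boldsymbol\nu$ to the bonus targets and their edges by setting it equal to $\boldsymbol a$ there. All sums below run over $\mathcal V\cup\mathcal V'$. Let $\boldsymbol x$ be the solution of the linear program, before rounding.

*Rounding.* The function $\prod_u(1-x_u\nu_{(u,v)})$ is concave along each direction $\boldsymbol e_u-\boldsymbol e_{u'}$ and affine in each coordinate. Rounding therefore does not increase its expectation. The output is feasible because line 3 preserves $\sum_ux_u$ and $K$ is an integer. Thus

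$$\mathbb E\,p_v^{\boldsymbol\nu,S}\ge1-\prod_u(1-x_u\nu_{(u,v)})\ge1-e^{-A_v(\boldsymbol x)}.\tag{9}$$

*The comparator.* For $y,z\in[0,1]$ and $q=y+z-yz$,

$$11\,[g(y)+g(z)-g(q)]=10yz+y^2+z^2-q^2\ge8yz\ge0.$$

Induction over the elements of $S'$ gives

$$g(p_v^{\boldsymbol\nu,S'})\le\sum_{u\in S'}g(\nu_{(u,v)})\le A_v(\boldsymbol1_{S'}).\tag{10}$$

*Optimality.* The point $\boldsymbol x$ maximizes a sum of finite concave functions over $P$. Hence there are supergradients $h_v\ge0$ of $\psi$ at $A_v(\boldsymbol x)$ such that

$$\sum_va_vh_v\big(A_v(\boldsymbol1_{S'})-A_v(\boldsymbol x)\big)\le0.\tag{11}$$

Every target satisfies $\frac{10}{11}\nu_v\le a_v\le\nu_v$. Targets with $\nu_v=0$ contribute nothing. For the others, apply Lemma 6 with $p=p_v^{\boldsymbol\nu,S'}$, $A=A_v(\boldsymbol x)$ and $\rho=1.1a_v/\nu_v$. Multiply by $\nu_v$, sum over $v$, and use (9) and (10):

$$\alpha_0\sum_v\nu_vp_v^{\boldsymbol\nu,S'}\le\mathbb E\sum_v\nu_vp_v^{\boldsymbol\nu,S}+1.1\sum_va_vh_v\big(A_v(\boldsymbol1_{S'})-A_v(\boldsymbol x)\big).$$

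The last term is nonpositive by (11), which proves the claim. ∎

*Proof of Lemma 4(b).* After a common rescaling of the weights, $r(\cdot;\boldsymbol a)+B$ is a PMC objective. Let $S$ be the output of the approximation algorithm on it. Since $(1-\epsilon)\boldsymbol\nu\le\boldsymbol a\le\boldsymbol\nu$, Lemma 3 gives

$$(1-\epsilon)^2r(\cdot;\boldsymbol\nu)\le r(\cdot;\boldsymbol a)\le r(\cdot;\boldsymbol\nu).$$

Therefore, for every $S'\in\mathcal S$,

$$\mathbb E[r(S;\boldsymbol\nu)+B(S)]\ge\alpha[r(S';\boldsymbol a)+B(S')]\ge(1-\epsilon)^2\alpha\,[r(S';\boldsymbol\nu)+B(S')].\qquad∎$$

### E. Proof of Lemma 5

Let

$$Q_t=\sum_{i\in\tilde\tau_t}\|\boldsymbol\phi_t(i)\|^2_{\boldsymbol G_{j_t}^{-1}}\big/\bar V_i^{j_t},$$

computed before the update. Every recorded arm satisfies $(w_i^j)^2\le200\gamma^2\|\boldsymbol\phi_t(i)\|^2_{\boldsymbol G_j^{-1}}+2/N^2$ and $\bar V_i^j\ge1/N$. Hence

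$$\Gamma_t\le\big(|\mathcal V|+200\gamma^2/\epsilon\big)\min\{1,Q_t\}+\frac{2|\tilde\tau_t|}{\epsilon N}.$$

The last terms sum to at most $2/\epsilon$.

For the first terms we use the determinant argument of [21]. A positive semidefinite $\boldsymbol M$ satisfies $\det(\boldsymbol I+\boldsymbol M)\ge1+\operatorname{tr}\boldsymbol M$, so round $t$ multiplies $\det\boldsymbol G_{j_t}$ by at least $1+Q_t$. Each Gram matrix stays between $\gamma^2\boldsymbol I$ and $(\gamma^2+N^2)\boldsymbol I$. Thus

$$\sum_t\min\{1,Q_t\}\le2\sum_t\ln(1+Q_t)\le2Ld\ln(1+N^2)\le6dL\Lambda.\qquad∎$$

### F. Proof of Theorem 3

We give one family of instances for each of the two summands. The larger of the two lower bounds is at least half their sum.

Both families use the complete bipartite graph, $K=1$ and coordinates $0,\dots,d-1$. We set $\theta_0^*=1/2$ and $\boldsymbol\phi_t(v)=\boldsymbol e_0$, so every target has weight $1/2$ and its outcomes carry no information. Edge features not specified below are zero. The features never depend on the hidden parameter.

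The empty action and candidates with zero features earn nothing and reveal nothing. We may assume that the agent avoids them whenever another candidate is available, since it could play that candidate and discard the feedback.

**The term $d|\mathcal V|$.** Let $\xi$ be uniform on $[d-1]$, and let $\boldsymbol\theta^*=(\boldsymbol e_0+\boldsymbol e_\xi)/2$. In the first $\lfloor(d-1)/2\rfloor$ rounds, all edges of candidate $u\in[d-1]$ have feature $\boldsymbol e_u$. Candidate $\xi$ earns $|\mathcal V|/4$, and all others earn zero.

Until the agent selects $\xi$, it sees only zeros. Its probability of selecting $\xi$ in such a round $t$ is therefore at most $t/(d-1)\le1/2$. Each of these rounds has expected regret at least $(\alpha-\frac12)|\mathcal V|/4\ge|\mathcal V|/32$, and later rounds have regret zero. The total is $\Omega(d|\mathcal V|)$.

**The minimum.** We use a block version of the standard hypercube construction [13], [22]. Set

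$$k=\min\{d-1,\lfloor\log_2|\mathcal U|\rfloor\},\qquad n=\lfloor(d-1)/k\rfloor,\qquad T_0=\lfloor T/n\rfloor.$$

Then $k\ge\kappa/2$, $d/3\le nk\le d$ and $T_0\ge T/(2n)$. Further set

$$\Delta=\max\Big\{2(1-\alpha),\ k\sqrt{\frac n{|\mathcal V|T}}\Big\},\qquad s=\frac{k^2}{1024\,\Delta^2|\mathcal V|T_0}.$$

The assumptions give $\Delta\le3/4$, $s\le1/512$ and $s\Delta\sqrt n\le nk/(512\sqrt{|\mathcal V|T})\le1$.

Draw $\boldsymbol\xi_1,\dots,\boldsymbol\xi_n$ independently and uniformly from $\{\pm1\}^k$. Divide the coordinates $1,\dots,nk$ into $n$ blocks, and let block $l$ of $\boldsymbol\theta^*$ be $\boldsymbol\xi_l/(2\sqrt{nk})$. Any remaining coordinates are zero.

Label $2^k$ of the candidates by the vectors $\boldsymbol u\in\{\pm1\}^k$. Divide the first $nT_0$ rounds into $n$ segments of length $T_0$. In segment $l$, the feature of every edge of $\boldsymbol u$ has $s/2$ in coordinate $0$, the vector $\frac12s\Delta\sqrt{n/k}\,\boldsymbol u$ in block $l$, and zeros elsewhere. All norm constraints hold, and the mean of such an edge is

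$$\frac s4\Big(1+\frac\Delta k\langle\boldsymbol u,\boldsymbol\xi_l\rangle\Big)\in\Big[\frac s{16},\frac s2\Big].$$

Flipping one coordinate of $\boldsymbol\xi_l$ changes only the means in segment $l$, each by $s\Delta/(2k)$. Bernoulli distributions satisfy $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$. By the chain rule, the divergence between the two laws of the history is at most

$$|\mathcal V|T_0\cdot\frac{8s\Delta^2}{k^2}=\frac1{128}.$$

By Pinsker's inequality, their total variation distance is at most $1/16$. Hence the candidate $\boldsymbol u_t$ selected in a round of segment $l$ satisfies $\mathbb E[u_{t,c}\,\xi_{l,c}]\le1/16$ for every coordinate $c$.

The optimal candidate in that segment is $\boldsymbol\xi_l$. Since $1-\alpha\le\Delta/2$ and $\alpha-\frac12\ge\frac18$, the expected regret of each of its rounds is at least

$$\frac{|\mathcal V|s}8\Big(\alpha(1+\Delta)-1-\frac\Delta{16}\Big)\ge\frac{|\mathcal V|s\Delta}{128}.$$

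Rounds after the last segment have regret zero. Summing over the $nT_0$ rounds gives

$$\frac{nk^2}{2^{17}\Delta}=\Omega\Big(\min\Big\{\sqrt{d\kappa|\mathcal V|T},\ \frac{d\kappa}{1-\alpha}\Big\}\Big).$$

In each family, some fixed parameter attains at least the average regret. ∎
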